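\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\allowdisplaybreaks

\begin{document}
\title{Sharp Dependence on the Slater Radius of Feasible Methods for Highly Smooth Stochastic Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact-proximal method of Boroun and Jalilzadeh uses a Slater point to keep its iterates feasible, and it reduces the mean squared projected-gradient residual to $\epsilon$ with $\mathcal O(\epsilon^{-2})$ sample gradients. We determine how far this bound can be lowered when the objective has a Lipschitz gradient and a Lipschitz $p$th derivative, $p\geq2$. Each query uses a fresh sample of bounded variance, and the dimension is unrestricted. Suppose the feasible set is convex and lies between the balls of radii $r\leq 1/16$ and $1$ around the Slater point. For small $\epsilon$, with smoothness and variance constants fixed, the optimal sample complexity of randomized methods that query only feasible points is of order
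$$\min\big\{\epsilon^{-2},\ r^{-(p-1)/p}\,\epsilon^{-(3p+1)/(2p)}\big\}.$$
For quadratic objectives it is of order $\min\{\epsilon^{-2},r^{-1}\epsilon^{-3/2}\}$. We also find the optimal complexity when queries may leave the feasible set by a distance $R\leq1$. The upper bound extrapolates from points shifted toward the Slater point and tolerates inexact projections. The lower bound holds on a polytope of bounded diameter that is known to the method. The two bounds agree up to factors depending only on $p$.
\end{abstract}

\section{INTRODUCTION}
When a cost is measured by running a system or a simulator, it can often be sampled only at admissible settings. A method for such a problem has to respect the constraints at every query, and it is natural to ask how many additional samples this requires.

We study this question for the problem
\begin{align}\label{p0}
\min_{x\in\Theta}\ f(x)\triangleq\E[F(x,\zeta)],\qquad \Theta\triangleq\{x\in X\mid \phi_i(x)\leq0,\ i=1,\hdots,m\},
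\end{align}
where $X\subset\R^n$ is convex and compact, the $\phi_i$ are deterministic, smooth and convex, and $f$ is smooth but may be nonconvex. Boroun and Jalilzadeh \cite{BJ} proposed the inexact-proximal accelerated gradient (IPAG) method for \eqref{p0}. It projects inexactly and then restores feasibility by moving toward a given Slater point $x^\circ$. It finds a point with mean squared projected-gradient residual at most $\epsilon$ using $\mathcal O(\epsilon^{-2})$ sample gradients. They point to the feasibility of the iterates as an advantage over the method of \cite{BDL}, and they test IPAG on a nonconvex quadratic objective.

In IPAG the Slater point serves only to repair projections. We show that for objectives with more smoothness, such as quadratic ones, it also determines the number of samples. The relevant quantity is the \emph{Slater radius} $r$, the radius of a feasible ball around $x^\circ$.

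We first fix notation and review earlier work.

\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. We write $\B(x,s)$ for the closed ball with center $x$ and radius $s$, $\Pi_\Theta$ for the projection onto $\Theta$, and $\Theta_R\triangleq\Theta+\B(0,R)$. Also, $[u]_+=\max\{0,u\}$, and $f^*$ is the optimal value of \eqref{p0}. Throughout, $\delta\triangleq\sqrt\epsilon$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the order of smoothness $p$.

\subsection{Related Works}
As in \cite{BJ}, our $\epsilon$ bounds a \emph{squared} residual, and we convert all rates to this scale. Mini-batch projected gradient methods use $\mathcal O(\epsilon^{-2})$ samples \cite{GLZ}. The same exponent is attained with inexact projections \cite{BJ} and with a single projection \cite{Deng}. It is optimal on $\R^n$ if only the gradient is Lipschitz \cite{A23}. Recursive estimators \cite{SARAH,SPIDER,Pham} reach $\mathcal O(\epsilon^{-3/2})$, but they evaluate one sample at two points and need mean-squared smoothness of $F$. Neither is assumed in \cite{BJ} or here.

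Without constraints, higher-order smoothness of $f$ is known to help. For a Lipschitz Hessian, \cite{CM} obtained $\mathcal O(\epsilon^{-7/4})$, and \cite{A20} proved a matching bound for zero-respecting methods as part of a study of higher-order smoothness and oracles. For a Lipschitz $p$th derivative, \cite{He} obtained $\epsilon^{-(3p+1)/(2p)}$ up to logarithms and left composite and constrained problems for future work. The methods of \cite{CM,He} sample at points extrapolated far beyond the iterates, which in \eqref{p0} need not be feasible.

With constraints, the closest work is that of Hamaguchi, Marumo and Takeda \cite{HMT}. They showed that deterministic methods need $\Omega(\epsilon^{-1})$ exact gradients even for a quadratic objective on a known polytope, so higher-order smoothness gives no gain in that setting. We find that it does reduce the cost of noise, by an amount that depends on $r$.

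Our proofs use several existing ideas. The upper bound uses the recursion and descent analysis of \cite{SARAH,SPIDER,Pham}, with biased estimates of gradient differences as in \cite{A20}. High-order extrapolation and finite differences appear in \cite{He,Chen}, and moving toward an interior point to make room for a probe appears in \cite{FKM}. The lower bound follows the chain method of \cite{CDHS}, with the Bernoulli masking of \cite{A23}.

\subsection{Contributions}
We determine the dimension-free sample complexity of \eqref{p0} for randomized methods that query only points within distance $R\in[0,1]$ of $\Theta$. Under the normalization of Assumption \ref{as1}, let $\tau^2$ bound the variance and let $M$ be the Lipschitz constant of $\nabla^pf$. For $r\leq1/16$ and $\epsilon$ below an absolute constant, the complexity is of order
\begin{align}\label{law}
\frac{\tau^2}{\epsilon^{3/2}\,h}+\frac1\epsilon,\qquad h\triangleq\max\Big\{\delta,\ \min\{R,\mu\},\ \min\{r,\ \mu\, r^{1-1/p}\}\Big\},\qquad \mu\triangleq(\delta/M)^{1/p},
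\end{align}
where $\mu=\infty$ if $M=0$. The length $h$ measures how far the iterates can travel on $\tau^2/\epsilon$ samples. A mini-batch method travels only $\delta$.

For $M=\tau=1$ and $r\geq\sqrt\epsilon$, it follows that requiring feasible queries multiplies the complexity by a factor of order $r^{-(1-1/p)}$. For every fixed $r$, feasible methods therefore attain the exponent $(3p+1)/(2p)<2$, and no smaller one.

The main new ingredient is the hard instance. A chain argument for \eqref{law} needs about $1/(\delta h)$ stages, each moving a new coordinate by $h$. An ordinary chain then has diameter $\sqrt{h/\delta}$, which is unbounded precisely when the complexity falls below $\epsilon^{-2}$. We construct a polytope of bounded diameter on which each large coordinate is reset after use. Smaller coordinates record the progress, and no unwanted stationary points arise.

After stating the assumptions, we prove the upper bound in Section \ref{upper} and the lower bound in Section \ref{lower}. Section \ref{price} gives the consequences.

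\subsection{Assumptions and Definitions}
Fix an integer $p\geq2$ and numbers $M\geq0$, $\tau>0$, $r\in(0,1]$, $R\in[0,1]$ and $\epsilon\in(0,1]$. Then $\delta\leq h\leq1$.
\begin{assumption}\label{as1} Problem \eqref{p0} has these properties.
\begin{itemize}
\item[(i)] A point $x^\circ$ with $\B(x^\circ,r)\subseteq\Theta\subseteq\B(x^\circ,1)$ is given.
\item[(ii)] $f\in C^p(\R^n)$, $\nabla f$ is $1$-Lipschitz, and $\nabla^pf$ is $M$-Lipschitz.
\item[(iii)] $\E[\nabla F(x,\zeta)]=\nabla f(x)$ and $\E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\leq\tau^2$ for all $x\in\R^n$.
\end{itemize}
\end{assumption}
The case $M=0$ is that of quadratic objectives. We measure stationarity by the residual used in \cite{BJ},
$$G(x)\triangleq\big\|x-\Pi_\Theta\big(x-\tfrac12\nabla f(x)\big)\big\|.$$
\begin{definition}[$R$-feasible method]
An $R$-feasible method knows $\Theta$, $x^\circ$ and the parameters above. It may randomize and perform unlimited computation. It adaptively chooses queries $x_k\in\Theta_R$ and receives $F(x_k,\zeta^k)$ and $\nabla F(x_k,\zeta^k)$, where the $\zeta^k$ are independent copies of $\zeta$. It then outputs a point $\hat x$. For $R=0$ we call the method feasible. We let $\mathcal S_R(\epsilon)$ be the least number of queries with which some $R$-feasible method achieves $\E[G(\hat x)^2]\leq\epsilon$ on every problem satisfying Assumption \ref{as1}, for all $n$ and $m$.
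\end{definition}
IPAG, started at feasible points, is a feasible method. Only samples of the objective are counted.
\begin{remark}
The normalization loses no generality. If $\nabla f$ is $L$-Lipschitz, $\Theta\subseteq\B(x^\circ,D)$, and the residual uses the stepsize $1/(2L)$, then passing to $f(x^\circ+Du)/(LD^2)$ replaces $(\epsilon,\tau,M,r,R)$ by $(\epsilon/D^2,\tau/(LD),MD^{p-1}/L,r/D,R/D)$. If $\B(x^\circ,r_X)\subseteq X$ and each $\phi_i$ is $L_\phi$-Lipschitz on $X$, one can take $r=\min\{r_X,\min_i(-\phi_i(x^\circ))/L_\phi\}$.
\end{remark}

\section{CONVERGENCE ANALYSIS}\label{upper}
In this section, we give a method that attains \eqref{law}. For $x\in\Theta$ and $v\in\R^n$, define $m_{x,v}(u)\triangleq\langle v,u-x\rangle+\|u-x\|^2$. Its minimizer over $\Theta$ is $\Pi_\Theta(x-v/2)$. We write $\mathrm{Step}(x,v)$ for any $u\in\Theta$ with
$$m_{x,v}(u)\leq\min_{\Theta} m_{x,v}+\epsilon/8.$$
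This is a feasible inexact projection of the kind used in \cite{BJ}. Algorithm \ref{alg1} combines such steps with an estimator $\mathcal D(x,x')$ of $\nabla f(x')-\nabla f(x)$.

\begin{algorithm}[htbp]
\caption{Inexact projected gradient method with Slater extrapolation}\label{alg1}
{\bf input:} $x^\circ$, integers $T,b_0,b_1\geq1$ and $q\geq0$;\\
let $v$ be the mean of $b_0$ sample gradients at $x^\circ$, and set $x_0=\mathrm{Step}(x^\circ,v)$;\\
{\bf for} $k=0\hdots T-1$ {\bf do}\\
\mbox{(1)}\quad if $q+1$ divides $k$, let $v_k$ be the mean of $b_0$ sample gradients at $x_k$;\\
\mbox{(2)}\quad otherwise, let $v_k$ be $v_{k-1}$ plus the mean of $b_1$ independent copies of $\mathcal D(x_{k-1},x_k)$;\\
\mbox{(3)}\quad $x_{k+1}=\mathrm{Step}(x_k,v_k)$;\\
{\bf end for}\\
{\bf Output:} $\hat x$ drawn uniformly from $x_0,\hdots,x_{T-1}$.
\end{algorithm}

A difference of gradients is measured more accurately over a longer segment, but near the boundary a long segment may be infeasible. The next lemma measures the difference closer to $x^\circ$, where there is more room, and extrapolates back.

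\begin{lemma}\label{probe}
Suppose Assumption \ref{as1} holds and $h>\delta$. There is $K\geq1$, depending only on $p$, with the following property. For any $x,x'\in\Theta$, at most $p^2$ queries in $\Theta_R$ yield a random vector $\mathcal D=\mathcal D(x,x')$ such that
\begin{align*}
\big\|\E\mathcal D-\nabla f(x')+\nabla f(x)\big\|\leq\frac{K\delta}{h}\|x'-x\|,\qquad \E\|\mathcal D-\E\mathcal D\|^2\leq\frac{K^2\tau^2}{h^2}\|x'-x\|^2.
\end{align*}
\end{lemma}
\begin{proof}
We choose a depth $t$ and a width $\sigma$, and put $w=pt+\sigma$.
\begin{itemize}
\item[(a)] If $h=\min\{R,\mu\}$, let $t=0$ and $\sigma=h$. Then $w=h$ and $Mh^p\leq\delta$.
\item[(b)] Otherwise $h=\min\{r,\mu r^{1-1/p}\}$. Let $t=h/(pr)\leq1/p$ and $\sigma=tr$. Then $w\leq2h/r$ and $Mh^p\leq\delta r^{p-1}$.
\end{itemize}
In both cases,
\begin{align}\label{scales}
\sigma\geq h/p,\qquad Mw^{p-1}\leq2^{p-1}\delta/h.
\end{align}
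Let $d=x'-x$. If $d=0$, take $\mathcal D=0$. If $\|d\|>\sigma$, take the difference of independent sample gradients at $x'$ and $x$. It is unbiased, with variance at most $2\tau^2\leq2\tau^2\|d\|^2/\sigma^2$.

Now let $0<\|d\|\leq\sigma$ and $u=d/\|d\|$. We query the points
$$x_{ij}=x+jt(x^\circ-x)+\tfrac ip\sigma u,\qquad 0\leq i\leq p-1,\quad 1\leq j\leq p,$$
all of which lie in $\B(x,w)$. In case (a) they lie in $\Theta_R$. In case (b) they lie in $\Theta$, since
$$x_{ij}=(1-jt)\,x+jt\big(x^\circ+\tfrac{i}{pj}\,ru\big).$$
Let $A_i$ and $B_j$ be the Lagrange basis polynomials for the nodes $\{i/p\}$ and $\{j\}$, respectively. With independent samples $\zeta^{ij}$, set
$$\omega_{ij}=\big(A_i(\|d\|/\sigma)-A_i(0)\big)B_j(0),\qquad \mathcal D=\sum_{i,j}\omega_{ij}\nabla F(x_{ij},\zeta^{ij}).$$
We have $\sum_{i,j}|\omega_{ij}|\lesssim\|d\|/\sigma$, which together with \eqref{scales} gives the variance bound.

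To bound the bias, write $\nabla f=Q+E$, where $Q$ is the Taylor polynomial of $\nabla f$ at $x$ of degree $p-1$. Interpolation is exact for $Q$, so $\sum_{i,j}\omega_{ij}Q(x_{ij})=Q(x')-Q(x)$. Taylor's theorem applied to $\nabla^2f$ shows that $E$ is $Mw^{p-1}$-Lipschitz on $\B(x,w)$. Since $\sum_i\omega_{ij}=0$ for each $j$, the bias equals
$$\sum_{i,j}\omega_{ij}\big(E(x_{ij})-E(x_{0j})\big)-\big(E(x')-E(x)\big).$$
Because $\|x_{ij}-x_{0j}\|\leq\sigma$, its norm is $\lesssim Mw^{p-1}\|d\|$. The result follows from \eqref{scales}.
\end{proof}

We can now state the upper bound.
\begin{theorem}\label{th1}
Suppose Assumption \ref{as1} holds, and run Algorithm \ref{alg1} with
$$T=\Big\lceil\frac{12}\epsilon\Big\rceil,\qquad q=\Big\lfloor\frac{h}{5K\delta}\Big\rfloor,\qquad b_0=\Big\lceil\frac{20\tau^2}{\epsilon}\Big\rceil,\qquad b_1=\Big\lceil\frac{5K\tau^2}{\delta h}\Big\rceil.$$
Then the iterates lie in $\Theta$, the queries lie in $\Theta_R$, and $\E[G(\hat x)^2]\leq\epsilon$. The number of queries is $\lesssim\tau^2/(\epsilon^{3/2}h)+1/\epsilon$.
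\end{theorem}
\begin{proof}
Step (2) is used only when $q\geq1$, and then $h>\delta$, so Lemma \ref{probe} applies. Put $e_k=v_k-\nabla f(x_k)$ and $d_k=x_{k+1}-x_k$. Let $k_0\leq k$ be the latest iteration that used step (1). Then $e_k$ is a sum of martingale differences and at most $q$ bias terms. Hence
$$\E\|e_k\|^2\leq\frac{2\tau^2}{b_0}+\Big(\frac{2K^2\tau^2}{b_1h^2}+\frac{2qK^2\delta^2}{h^2}\Big)\sum_{i=k_0}^{k-1}\E\|d_i\|^2.$$
Each $d_i$ occurs for at most $q$ values of $k$, so the choice of parameters gives
\begin{align}\label{err}
\sum_{k<T}\E\|e_k\|^2\leq\frac{T\epsilon}{10}+\frac4{25}\sum_{k<T}\E\|d_k\|^2.
\end{align}
Let $m_k=m_{x_k,v_k}$ and $\bar x_k=\Pi_\Theta(x_k-v_k/2)$. Strong convexity and $m_k(x_k)=0$ give $m_k(\bar x_k)\leq-\|\bar x_k-x_k\|^2$. Nonexpansiveness of the projection gives $G(x_k)^2\leq2\|\bar x_k-x_k\|^2+\|e_k\|^2/2$. By smoothness of $f$ and Young's inequality,
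\begin{align}
f(x_{k+1})&\leq f(x_k)+m_k(x_{k+1})-\tfrac12\|d_k\|^2-\langle e_k,d_k\rangle\label{d1}\\
&\leq f(x_k)-\tfrac12G(x_k)^2-\tfrac14\|d_k\|^2+\tfrac54\|e_k\|^2+\tfrac\epsilon8.\label{d2}
\end{align}
For the initial step, let $e=v-\nabla f(x^\circ)$ and let $x^*$ solve \eqref{p0}. Since $\Theta\subseteq\B(x^\circ,1)$, we have $m_{x^\circ,v}(x^*)\leq f^*-f(x^\circ)+\frac32+\|e\|$. The analogue of \eqref{d1} gives $f(x_0)-f^*\leq\frac32+\frac\epsilon8+2\|e\|$, and so $\E f(x_0)-f^*\leq3$.

Summing \eqref{d2} and using \eqref{err}, we obtain $\frac12\sum_{k<T}\E[G(x_k)^2]\leq3+T\epsilon/4$. Therefore $\E[G(\hat x)^2]\leq6/T+\epsilon/2\leq\epsilon$. The number of queries is at most
$$\Big(2+\frac T{q+1}\Big)b_0+Tp^2b_1\lesssim\frac1{\delta h}\Big(1+\frac{\tau^2}{\delta^2}\Big)+\frac1{\delta^2}\Big(1+\frac{\tau^2}{\delta h}\Big),$$
and $h\geq\delta$ completes the proof.
\end{proof}

\begin{remark}
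The direction $u$ in Lemma \ref{probe} is parallel to the affine hull of $\Theta$. Theorem \ref{th1} therefore needs only a ball relative to that hull. Such a ball exists around every Slater point in the relative interior of $X$, which is the setting of \cite{BJ}.
\end{remark}

\section{LOWER BOUND}\label{lower}
In this section, $r\leq1/16$. We first build a polytope and an objective whose approximate stationary points all lie at the end of a hidden chain. We then choose sample functions that reveal the chain slowly.

\subsection{The Feasible Set and the Objective}
Fix a $C^\infty$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $(s,y)\in\R\times\R^N$, let
$$W(s,y)=\chi(s^2+\|y\|^2)\sum_{j<N}y_jy_{j+1}.$$
On the support of $W$, the two quadratic forms in this expression and their derivatives are bounded by absolute constants. The chain and product rules therefore give $\|\nabla^iW\|\leq\Gamma_i$ for $i\geq2$, with $\Gamma_i>0$ independent of $N$.

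Put $\gamma=600\delta$ and $C_0=\max\{60,3\Gamma_2\}$. Let $\epsilon_0>0$ be an absolute constant such that $\epsilon\leq\epsilon_0$ implies $C_0\gamma\leq1/8$ and $\gamma\leq1/1440$. We assume $\epsilon\leq\epsilon_0$. For a parameter $\rho\in[C_0\gamma,1/8]$, to be chosen later, define
\begin{align}\label{par}
\kappa=\frac\gamma\rho,\qquad a=\sqrt{60\gamma\rho},\qquad N=\Big\lfloor\frac1{64a^2}\Big\rfloor,\qquad w=\max\Big\{\rho,\Big(\frac{\Gamma_{p+1}\kappa}M\Big)^{1/(p-1)}\Big\}.
\end{align}
If $M=0$, then $w=\infty$ and every factor $\chi(\cdot/w^2)$ below equals $1$. Note that $60\gamma\leq a\leq\rho$, $N\geq3$ and $N-1\gtrsim1/(\delta\rho)$.

The variable is $x=(s,t,Y,C)$, where $s,t\in\R$ and $Y,C\in\R^{N\times d}$ have rows $Y_j,C_j$. The integer $d$ will be chosen last. Let $\Delta=\{v\in\R^d\mid v\geq0,\ \sum_lv_l\leq1\}$. For $1\leq j\leq N$, let $P_j$ be the polytope defined by
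$$s=0,\qquad Y_j\in\rho\Delta,\qquad Y_i=0\ \ (i\neq j),\qquad C_i\in a\Delta\ \ (i\leq j),\qquad C_i=0\ \ (i>j),$$
$$t=\frac\gamma{400}\sum_{i,l}(Y_{il}+C_{il}).$$
Let $x^\circ=(\frac12,0,0,0)$, choose a polytope $P_0$ with $\B(x^\circ,r)\subseteq P_0\subseteq\B(x^\circ,2r)$, and set
$$\Theta=\mathrm{conv}(P_0\cup P_1\cup\dots\cup P_N).$$
On $P_j$ with $j\geq1$, we have $0\leq t\leq\gamma(\rho+Na)/400\leq1/8$, and hence $\|x\|^2\leq\rho^2+Na^2+t^2\leq1/16$. Thus $\Theta\subseteq\B(0,5/8)$, and Assumption \ref{as1}(i) holds. The set has the form in \eqref{p0}, with $X=\B(x^\circ,1)$ and affine $\phi_i$.

The objective depends on hidden indices $\iota_1,\hdots,\iota_N\in\{1,\hdots,d\}$, whereas $\Theta$ does not. We call the pair $y_j=Y_{j\iota_j}$, $c_j=C_{j\iota_j}$ the $j$th \emph{layer}, and define
\begin{align}\label{hard}
f(x)=10(s+t)-\frac a{120}c_1-\kappa\,\chi\Big(\frac{s^2+\|y\|^2}{w^2}\Big)\sum_{j<N}y_jy_{j+1}-\frac\gamma{2a}\sum_{j\leq N}y_jc_j-\frac16\sum_{j\leq N}c_j^2.
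\end{align}
The large coordinate $y_j$ marks the current stage and pushes $y_{j+1}$ upward with force at most $\gamma$. Moving from $P_j$ to $P_{j+1}$ resets $y_j$, while the small coordinate $c_j$ retains the decrease already achieved.

For $w<\infty$, the third term of \eqref{hard} is $-\kappa w^2W(s/w,y/w)$. Its Hessian has norm at most $\kappa\Gamma_2\leq1/3$, and its derivative of order $p+1$ has norm at most $\kappa\Gamma_{p+1}w^{1-p}\leq M$. For $w=\infty$ it is quadratic, with Hessian norm at most $2\kappa\leq1/3$. The last two terms have Hessian norms $\gamma/(2a)\leq1/120$ and $1/3$. Hence Assumption \ref{as1}(ii) holds.

The following lemma is the main step.
\begin{lemma}\label{stat}
If $G(x)\leq2\delta$, then $\|x\|\leq1$ and $y_N(x)\geq\rho/2$.
\end{lemma}
\begin{proof}
Let $x^+=\Pi_\Theta(x-\frac12\nabla f(x))$. Since $\|x-x^+\|\leq2\delta\leq\rho/2$, it suffices to prove $y_N(x^+)=\rho$. By the optimality condition of the projection, $x^+$ minimizes over $\Theta$ the linear function
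$$\ell(u)=\langle\nabla f(x^+)+e,u\rangle,\qquad e=\nabla f(x)-\nabla f(x^+)+2(x^+-x),\qquad\|e\|\leq6\delta=\tfrac\gamma{100}.$$
The vector $\nabla f(x^+)+e$ differs from the gradient of $10(s+t)$ by at most $\|x^+\|+a/120+\|e\|\leq1$. On $P_0$ we have $s+t\geq1/4$, so $\ell>0$ there. Since $0\in\Theta$, we can write $x^+=\sum_{j=1}^N\lambda_ju^j$ as a convex combination of points $u^j\in P_j$, where $u^j$ minimizes $\ell$ over $\Theta$ whenever $\lambda_j>0$. In particular, $s=0$ and $\|y\|\leq\rho\leq w$ at $x^+$. The cutoff in \eqref{hard} thus has value $1$ and gradient $0$ at $x^+$.

On $P_1,\hdots,P_N$, eliminate $t$ from $\ell$. The coefficient of each entry of $(Y,C)$ becomes the corresponding partial derivative of $f$, plus the corresponding entry of $e$, plus $(10+e_t)\gamma/400$, where $e_t$ is the $t$-component of $e$. The sum of the last two numbers lies in $(0,\gamma/20]$. Consequently, the entries on which $f$ does not depend vanish at every minimizer.

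Put $\bar y_i=y_i(x^+)/\rho$, $\bar c_i=c_i(x^+)/a$ and $\bar y_0=\bar y_{N+1}=0$. On the remaining entries, $-\ell/(\gamma\rho)$ equals $\sum_i(\alpha_iy_i/\rho+\beta_ic_i/a)$, where
\begin{align}\label{ab}
\alpha_i=\bar y_{i-1}+\bar y_{i+1}+\tfrac12\bar c_i-\nu_i,\qquad \beta_i=\tfrac12\bar y_i+20\bar c_i+\tfrac12\mathbf 1_{\{i=1\}}-\nu_i',
\end{align}
and $\nu_i,\nu_i'\in(0,1/20]$. Here we used $a^2=60\gamma\rho$ and $a\leq\rho$. The maximum of this function over $P_j$ is
$$V_j=[\alpha_j]_++\sum_{i\leq j}[\beta_i]_+.$$
Let $S_i=\sum_{l\geq i}\lambda_l$, and call $i$ \emph{active} if $\beta_i>0$. We have the following facts.
\begin{itemize}
\item[(A)] If $\lambda_j>0$, then $V_j=\max_iV_i$.
\item[(B)] $0\leq\bar y_i\leq\lambda_i$, with $\bar y_i=\lambda_i$ if $\alpha_i>0$. Likewise $0\leq\bar c_i\leq S_i$, with $\bar c_i=S_i$ if $i$ is active.
\item[(C)] If $i$ is not active, then $\bar y_i,\bar c_i\leq1/10$ by \eqref{ab}.
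\end{itemize}
Let $j$ be the smallest index with $\lambda_j>0$. The index $1$ is active, so there is a largest active index $k\leq j$. By (B), $\bar c_k=1$, and thus $\alpha_k\geq9/20$. Now $V_j\geq V_k$ gives
$$\alpha_j\geq9/20,\qquad\bar y_j=\lambda_j.$$
If $j=N$, then $\bar y_N=1$, as required.

Suppose instead that $j<N$. Since $\bar y_{j-1}=0$, we have $\alpha_j\leq\bar y_{j+1}+1/2\leq3/2$. By (A), every $i>j$ satisfies
\begin{align}\label{cmp}
[\alpha_i]_++\sum_{j<l\leq i}[\beta_l]_+\leq\alpha_j,\qquad\mbox{with equality if }\lambda_i>0.
\end{align}
If $i>j$ is active, then $20S_i-1/20\leq\beta_i\leq3/2$, so $S_i\leq1/10$. Together with (B) and (C), this gives $\bar y_i,\bar c_i\leq1/10$ for all $i>j$. Therefore
$$\alpha_j\leq3/5,\qquad\alpha_i\leq1/4\quad\mbox{for }i\geq j+2.$$
Let $i_0$ be the first active index after $j$, or $N+1$ if there is none. In either case $S_{i_0}\leq1/10$. If $j<i<i_0$ and $\lambda_i>0$, then \eqref{cmp} gives $\alpha_i=\alpha_j\geq9/20$. This forces $i=j+1$ and $\lambda_i=\bar y_i\leq1/10$. Hence $\lambda_j\geq1-1/10-S_{i_0}\geq4/5$, and
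$$\alpha_{j+1}\geq\bar y_j-1/20\geq3/4>\alpha_j.$$
This contradicts \eqref{cmp}.
\end{proof}

\subsection{The Sample Functions}
Layer $j+1$ is coupled to the earlier layers only through the third term of \eqref{hard}, so a query detects it more easily when $y_j$ is large. On $\Theta$, making $y_j$ larger than $\rho$ requires moving toward $x^\circ$, and the cutoff removes the coupling once $s\geq2w$. The precise statement is
\begin{align}\label{cone}
\|y(x)\|\leq\rho+2R+6r\min\{1,|s(x)|\}\qquad\mbox{for all }x\in\Theta_R.
\end{align}
Indeed, $x$ is within distance $R$ of a point $(1-\theta)u+\theta v$ with $u\in\mathrm{conv}(P_1\cup\dots\cup P_N)$, $v\in P_0$ and $\theta\in[0,1]$. Since $s(v)\geq3/8$, we have $\theta\leq\min\{1,3(|s(x)|+R)\}$. Now \eqref{cone} follows from $\|y(x)\|\leq R+\rho+2r\theta$. Accordingly, we set
$$\Lambda=2\min\big\{2w,\ \rho+2R+12r\min\{1,w\}\big\}.$$

For $\eta\in(0,1]$, split a real number $u$ into $\psi_0(u)=u\chi(u^2/\eta^2)$ and $\psi_1(u)=u-\psi_0(u)$. Then $|\psi_0|\leq2\eta$, $|\psi_1(u)|\leq|u|$, and $\psi_1$ vanishes on $[-\eta,\eta]$. The number $\Gamma_0=\sup|\psi_0'|$ does not depend on $\eta$. Applying $\psi_1$ entrywise, put
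$$\chi_w=\chi\big((s^2+\|\psi_1(y)\|^2)/w^2\big),\qquad\chi_\Lambda=\chi\big(\|\psi_1(y)\|^2/\Lambda^2\big).$$
Define
\begin{align*}
f_0&=10(s+t)-\frac a{120}c_1-\kappa\chi_w\sum_{j<N}y_j\psi_1(y_{j+1})-\frac\gamma{2a}\sum_{j\leq N}\big(y_jc_j-\psi_0(y_j)\psi_0(c_j)\big)-\frac16\sum_{j\leq N}\psi_1(c_j)^2,\\
f_1&=-\kappa\chi_w\sum_{j<N}\psi_1(y_j)\psi_0(y_{j+1}),\qquad\qquad f_2=f-f_0-f_1.
\end{align*}
Let $\zeta=(\zeta_1,\zeta_2)$ consist of independent Bernoulli variables with means
$$\pi_1=\min\{1,\ 18\Gamma_0^2\kappa^2\Lambda^2/\tau^2\},\qquad\pi_2=\pi_1/N.$$
The sample function is
\begin{align}\label{F}
F(\cdot,\zeta)=f_0+(1-\chi_\Lambda)f_1+\frac{\zeta_1}{\pi_1}\chi_\Lambda f_1+\frac{\zeta_2}{\pi_2}f_2.
\end{align}
It is $C^\infty$ and has mean $f$. For $J\geq1$, let $F^J$ be obtained from \eqref{F} by substituting $0$ for $y_j$ and $c_j$ whenever $j>J$. Of the hidden indices, $F^J$ depends only on those $\iota_j$ with $j\leq J$.

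\begin{lemma}\label{noise}
There is $\eta>0$, independent of $d$ and of the hidden indices, for which the following hold.
\begin{itemize}
\item[(i)] $F$ satisfies Assumption \ref{as1}(iii).
\item[(ii)] If $x\in\Theta_R$, $|y_j(x)|,|c_j(x)|<\eta$ for all $j>J$, and $\zeta_2=0$, then $F(\cdot,\zeta)=F^{J+\zeta_1}(\cdot,\zeta)$ on a neighborhood of $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) All the functions involved depend only on $(s,t,y,c)$. Below, $\mathcal O(\eta)$ is uniform in $x$, with a constant that may depend on $N,\rho,\gamma,w,\Lambda$ but not on $\eta$ or $d$. We have
\begin{align*}
-f_2={}&\kappa\Big(\chi\Big(\frac{s^2+\|y\|^2}{w^2}\Big)-\chi_w\Big)\sum_{j<N}y_jy_{j+1}+\kappa\chi_w\sum_{j<N}\psi_0(y_j)\psi_0(y_{j+1})\\
&+\frac\gamma{2a}\sum_{j\leq N}\psi_0(y_j)\psi_0(c_j)+\frac16\sum_{j\leq N}\big(c_j^2-\psi_1(c_j)^2\big).
\end{align*}
The functions $\psi_0(u)\psi_0(v)$ and $u^2-\psi_1(u)^2$, and their gradients, are $\mathcal O(\eta)$. It follows that the difference of cutoffs in the first term, and its gradient, are also $\mathcal O(\eta)$. That difference vanishes outside a bounded set of $(s,y)$ that does not depend on $\eta$. Also, $\nabla\chi_w$ is bounded uniformly in $\eta$. Hence $\|\nabla f_2\|=\mathcal O(\eta)$.

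In $\nabla(\chi_\Lambda f_1)$, the terms that differentiate the factors $\psi_0(y_{j+1})$ form a vector of norm at most $\kappa\Gamma_0\chi_\Lambda\|\psi_1(y)\|\leq2\Gamma_0\kappa\Lambda$. Every other term is $\psi_0(y_{j+1})$ times a uniformly bounded quantity, so it is $\mathcal O(\eta)$. For small $\eta$ we therefore have $\|\nabla(\chi_\Lambda f_1)\|\leq3\Gamma_0\kappa\Lambda$ and $\|\nabla f_2\|^2\leq\pi_2\tau^2/2$ everywhere. The variance of $\nabla F(x,\zeta)$ is then
$$(\pi_1^{-1}-1)\|\nabla(\chi_\Lambda f_1)\|^2+(\pi_2^{-1}-1)\|\nabla f_2\|^2\leq\tau^2.$$

(ii) Consider the open set where $|y_j|,|c_j|<\eta$ for all $j>J$. On these coordinates $\psi_1$ vanishes and $\psi_0$ is the identity. Thus $f_0$, $\chi_w$ and $\chi_\Lambda$ do not involve the layers after $J$, and $f_1$ does not involve the layers after $J+1$. This proves the claim for $\zeta_1=1$.

For $\zeta_1=0$, it remains to show that $(1-\chi_\Lambda)\chi_w$ vanishes near $x$. If $s^2+\|\psi_1(y)\|^2>4w^2$ at $x$, then $\chi_w=0$ near $x$. Otherwise $|s|\leq2w$ and $\|\psi_1(y)\|\leq2w$. In that case \eqref{cone} gives $\|\psi_1(y)\|\leq\Lambda/2$, so $\chi_\Lambda=1$ near $x$.
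\end{proof}

We now combine the two lemmas.
\begin{theorem}\label{th2}
Let $p\geq2$, $M\geq0$, $\tau>0$, $0<r\leq1/16$, $0\leq R\leq1$ and $0<\epsilon\leq\epsilon_0$. Then, with $h$ as in \eqref{law},
$$\mathcal S_R(\epsilon)\asymp\frac{\tau^2}{\epsilon^{3/2}h}+\frac1\epsilon.$$
The lower bound holds even when $\Theta$ is a polytope.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{th1}. We first show that, for every $\rho\in[C_0\gamma,1/8]$,
\begin{align}\label{gen}
\mathcal S_R(\epsilon)>\frac{N-1}{8\pi_1}.
\end{align}
Consider an $R$-feasible method with $T\leq(N-1)/(8\pi_1)$ queries. Draw the hidden indices independently and uniformly, and put $J_k=1+\sum_{i<k}\zeta_1^i$. Alongside the true run, consider a simulated run with the same samples and internal randomness, in which query $k$ is answered using $F^{J_{k+1}}(\cdot,\zeta^k)$. Denote its queries by $\tilde x_1,\hdots,\tilde x_T$ and its output by $\tilde x_{T+1}$.

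Given the samples and the internal randomness, $\tilde x_k$ is a function of the indices $\iota_j$ with $j\leq J_k$. The remaining indices are independent of $\tilde x_k$ and uniform. Averaging over them,
\begin{align}\label{blind}
\E\sum_{j>J_k}\big(y_j(\tilde x_k)^2+c_j(\tilde x_k)^2\big)\leq\|\tilde x_k\|^2/d.
\end{align}
We exclude four events.
\begin{itemize}
\item[(1)] $J_{T+1}\geq N$. By Markov's inequality, this has probability at most $T\pi_1/(N-1)\leq1/8$.
\item[(2)] $\zeta_2^k=1$ for some $k\leq T$. This has probability at most $T\pi_2\leq1/8$.
\item[(3)] $\max\{|y_j(\tilde x_k)|,|c_j(\tilde x_k)|\}\geq\eta$ for some $k\leq T$ and $j>J_k$. Since $\Theta_R\subseteq\B(0,2)$, \eqref{blind} bounds the probability by $4T/(d\eta^2)$.
\item[(4)] $J_{T+1}<N$, $\|\tilde x_{T+1}\|\leq1$ and $y_N(\tilde x_{T+1})\geq\rho/2$. By \eqref{blind}, this has probability at most $4/(d\rho^2)$.
\end{itemize}
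Choose $d$ so large that the last two bounds sum to at most $1/4$. With probability at least $1/2$, none of the events occurs. In that case Lemma \ref{noise}(ii) and induction on $k$ show that the two runs coincide, and Lemma \ref{stat} gives $G(\hat x)>2\delta$. Hence $\E[G(\hat x)^2]\geq2\epsilon$. The same inequality holds for some fixed choice of the hidden indices, which proves \eqref{gen}.

Taking $\rho=C_0\gamma$ and using $\pi_1\leq1$ in \eqref{gen}, we obtain $\mathcal S_R(\epsilon)\gtrsim1/\epsilon$.

Next take $\rho=\max\{C_0\gamma,h/8\}$. Then $\rho\asymp h$ and $\kappa\asymp\delta/h$, and \eqref{par} gives
$$w\lesssim h+(\mu^p/h)^{1/(p-1)},\qquad\Lambda\lesssim h+\min\{w,R\}+r\min\{1,w\}.$$
We claim that $\Lambda\lesssim h$. If $R>h$, the definition of $h$ forces $\mu\leq h$, so $w\lesssim h$. Thus $\min\{w,R\}\lesssim h$ in all cases. If $r>h$, the definition forces $\mu r^{1-1/p}\leq h$, so $w\lesssim h/r$. Thus $r\min\{1,w\}\lesssim h$ in all cases, and the claim follows.

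Consequently $\kappa\Lambda\lesssim\delta$ and $\pi_1\lesssim\delta^2/\tau^2$. Since $N-1\gtrsim1/(\delta h)$, inequality \eqref{gen} yields $\mathcal S_R(\epsilon)\gtrsim\tau^2/(\delta^3h)$. Combining the two lower bounds completes the proof.
\end{proof}

\subsection{The Price of Feasibility}\label{price}
The first corollary compares feasible methods with methods that may leave the set by a short distance.
\begin{corollary}\label{cor1}
Let $M=\tau=1$, $0<r\leq1/16$ and $0<\epsilon\leq\epsilon_0$. Then
$$\mathcal S_0(\epsilon)\asymp\min\big\{\epsilon^{-2},\ r^{-\frac{p-1}p}\epsilon^{-\frac{3p+1}{2p}}\big\},\qquad\mathcal S_R(\epsilon)\asymp\epsilon^{-\frac{3p+1}{2p}}\quad\mbox{for }\epsilon^{\frac1{2p}}\leq R\leq1.$$
In particular, $\mathcal S_0(\epsilon)/\mathcal S_1(\epsilon)\asymp\max\{r,\sqrt\epsilon\}^{-(1-1/p)}$.
\end{corollary}
\begin{proof}
The number $\mu r^{1-1/p}=\delta^{1/p}r^{1-1/p}$ lies between $\delta$ and $r$. Hence $h=\delta^{1/p}\max\{r,\delta\}^{1-1/p}$ for $R=0$, and $h=\delta^{1/p}$ for $R\geq\delta^{1/p}$. Substitute these values in Theorem \ref{th2}.
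\end{proof}
For a Lipschitz Hessian, for example, the optimal feasible complexity is of order $\min\{\epsilon^{-2},r^{-1/2}\epsilon^{-7/4}\}$. For quadratic objectives, room inside the set and room outside it are interchangeable.
\begin{corollary}
Let $p=2$, $M=0$, $\tau=1$, $0<r\leq1/16$, $0\leq R\leq1$ and $0<\epsilon\leq\epsilon_0$. Then
$$\mathcal S_R(\epsilon)\asymp\frac{\epsilon^{-3/2}}{\max\{\sqrt\epsilon,\ r,\ R\}}.$$
\end{corollary}
\begin{proof}
Here $\mu=\infty$, so $h=\max\{\delta,r,R\}$. Apply Theorem \ref{th2}.
\end{proof}
Thus, for quadratic objectives and a fixed Slater radius $r\leq1/16$, the $\mathcal O(\epsilon^{-2})$ guarantee of IPAG can be improved to order $\epsilon^{-3/2}$ with feasible queries, and no further. This is a worst-case statement over Assumption \ref{as1}. The dimension and the number of constraints of our instances grow as $\epsilon$ decreases, and the lower bound does not cover fixed dimension, the reuse of samples, or special noise such as the additive noise in the experiments of \cite{BJ}.

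\footnotesize
\begin{thebibliography}{99}
\bibitem{A20} Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Sekhari, A., Sridharan, K.: Second-order information in non-convex stochastic optimization: Power and limitations. In: Conference on Learning Theory (2020). arXiv:2006.13476

\bibitem{A23} Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Mathematical Programming \textbf{199}, 165--214 (2023)

\bibitem{BDL} Boob, D., Deng, Q., Lan, G.: Stochastic first-order methods for convex and nonconvex functional constrained optimization. arXiv:1908.02734 (2019)

\bibitem{BJ} Boroun, M., Jalilzadeh, A.: Inexact-proximal accelerated gradient method for stochastic nonconvex constrained optimization problems. arXiv preprint (2021)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming \textbf{184}, 71--120 (2020)

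\bibitem{Chen} Chen, L., Li, J., Chayti, E.M., Zhang, J.: Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937 (2025)

\bibitem{CM} Cutkosky, A., Mehta, H.: Momentum improves normalized SGD. In: International Conference on Machine Learning (2020)

\bibitem{Deng} Deng, Y., Kalan, M.M., Neugut, E.J., Mahdavi, M.: Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099 (2026)

\bibitem{SPIDER} Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: Advances in Neural Information Processing Systems (2018)

\bibitem{FKM} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: Gradient descent without a gradient. In: ACM--SIAM Symposium on Discrete Algorithms (2005)

\bibitem{GLZ} Ghadimi, S., Lan, G., Zhang, H.: Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Mathematical Programming \textbf{155}, 267--305 (2016)

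\bibitem{HMT} Hamaguchi, H., Marumo, N., Takeda, A.: The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206 (2026)

\bibitem{He} He, C.: A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488 (2024)

\bibitem{SARAH} Nguyen, L.M., Liu, J., Scheinberg, K., Tak\'a\v{c}, M.: SARAH: A novel method for machine learning problems using stochastic recursive gradient. In: International Conference on Machine Learning (2017)

\bibitem{Pham} Pham, N.H., Nguyen, L.M., Phan, D.T., Tran-Dinh, Q.: ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. Journal of Machine Learning Research \textbf{21}(110), 1--48 (2020)
\end{thebibliography}
\end{document}
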